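# Regularized Rank Regression with Proportionally Many Non-Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

*Abstract:* The oracle property of regularized Wilcoxon rank regression is known when the number $s$ of active covariates is small relative to the sample size $n$. We study it when the total number $p$ of covariates satisfies only $\limsup p/n<1$, with no restriction on $s$. The errors have finite Fisher information and interval support, but need no moments or symmetry. The covariates may be non-Gaussian. They are assumed to have linear conditional means and bounded conditional sixth moments, and to be nondegenerate. We show that the unpenalized estimator has maximum coordinate error of order $\sqrt{\log(2p)/n}$. A weighted $\ell_1$-penalized rank estimator coincides with the oracle once the nonzero coefficients exceed a constant multiple of this rate and are of larger order than $n^{-1/2}$. Any fixed number of its active coordinates are jointly asymptotically normal in two cases. If $s=o(n)$, the variance is the classical one. If $s/n\to\kappa\in(0,1)$ and the active covariates are independent, the variance changes, and depends on the covariate distributions only through their scales.

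*Key words and phrases:* Oracle property, proportional asymptotics, rank regression, regression rank scores, universality, variable selection.

## 1. Introduction

Suppose that independent and identically distributed pairs $(y_i,\mathbf x_i)$ obey

$$y_i=\alpha^0+\mathbf x_i^T\boldsymbol\beta^0+\varepsilon_i,\qquad i=1,\dots,n.$$

Here $\mathbf x_i\in\mathbb R^p$ has covariance matrix $\Sigma$, and $\varepsilon_i$ is independent of $\mathbf x_i$, with density $f$ and distribution function $F$. The density is fixed, whereas $p$, $\boldsymbol\beta^0$ and the law of $\mathbf x_i$ may vary with $n$. Put $\mathcal A=\{k:\beta_k^0\ne0\}$ and $s=|\mathcal A|$. Following Fan and Li (2001), we seek a procedure that finds $\mathcal A$ and then estimates as well as if $\mathcal A$ had been given.

The Wilcoxon dispersion of Jaeckel (1972) suits this task because it tolerates heavy tails and loses little under normal errors. For fixed $p$, Leng (2010, Theorem 2) proved that a regularized rank estimator selects consistently and has limiting covariance $\Sigma_{\mathcal{AA}}^{-1}/(12\omega^2)$, where $\omega=\int f^2$. Johnson and Peng (2008) and Wang and Li (2009) obtained related results. Wang et al. (2020), and Zhou, Wang and Zou (2024) for a smoothed loss, allow $p\gg n$ but need $s$ to be of smaller order than $n$. For unpenalized rank regression with sub-Gaussian covariates, Tu et al. (2026) prove asymptotic normality when $p^3\log^3n=o(n)$.

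Classical variance formulas fail when the dimension is proportional to $n$. For Gaussian designs, the error of M-estimators in this regime was determined by El Karoui et al. (2013), Donoho and Montanari (2016) and Thrampoulidis, Abbasi and Hassibi (2018). Bellec, Shen and Zhang (2022) gave limit laws for individual coordinates. For other designs, El Karoui (2018) treats smooth losses with a ridge penalty, and Lei, Bickel and El Karoui (2018) prove coordinatewise normality for smooth, strongly convex losses. Han and Shen (2023) prove universality of averages over coordinates for several regularized estimators. These non-Gaussian results do not cover the rank dispersion, which is not smooth, not strongly convex, and not a sum over observations. Exact selection, moreover, requires control of the worst coordinate.

We prove the following for $\limsup p/n<1$, under assumptions A1–A3 of Section 2. These require covariates with linear conditional means, moment and nondegeneracy bounds, and errors with finite Fisher information and interval support.

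1. The unsmoothed Wilcoxon estimator has maximum coordinate error $O_p(\sqrt{\log(2p)/n})$.
2. For any $s\le p$, a penalized rank estimator equals the oracle at signal strength of order $\sqrt{\log p/n}$ when $p\to\infty$. For $s\le p/2$ this order is necessary even with normal covariates and errors (see Ndaoud and Tsybakov (2020)).
3. Fixed sets of active coordinates have Leng's limit law whenever $s=o(n)$. If $s/n\to\kappa\in(0,1)$ and the active covariates are independent, they are still asymptotically normal, and we identify the variance. The covariates may be skewed or discrete.

For fixed $p$, our design assumptions are stronger than Leng's. Some strengthening is unavoidable in proportional dimensions: Section 4.2 gives an orthogonal design on which the Wilcoxon estimator of a coefficient is inconsistent.

The proof inverts a score statistic, as in Hodges and Lehmann (1963), built from the regression rank scores of Gutenbrunner and Jurečková (1992). Like the leave-one-predictor-out method of El Karoui et al. (2013) and the randomization tests of Candès et al. (2018), it uses the randomness of one column at a time. We condition on the response after shifting it along that column, so that the statistic becomes a sum of independent terms. The main step, Lemma 2, bounds the drift of this sum from below without any Hessian.

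Section 2 defines the estimator and states the theorems. Section 3 covers computation, tuning and standard errors. Section 4 gives examples and Section 5 concludes. The Appendix contains the proofs.

## 2. The Regularized Rank Regression Estimator

Let $X$ be the design matrix with centered columns. For $e\in\mathbb R^n$ write $e_{ij}=e_i-e_j$. The initial estimator is any

$$\tilde{\boldsymbol\beta}\in\operatorname*{argmin}_{\boldsymbol\beta}D(y-X\boldsymbol\beta),\qquad D(e)=\frac1{2n}\sum_{i,j=1}^n|e_{ij}|. \tag{2.1}$$

The regularized estimator is any

$$\hat{\boldsymbol\beta}\in\operatorname*{argmin}_{\boldsymbol\beta}\Big\{D(y-X\boldsymbol\beta)+n\lambda\sum_{k=1}^p\lambda_k|\beta_k|\Big\},\qquad\lambda_k=\Big(1-\frac{|\tilde\beta_k|}{2\lambda}\Big)_+. \tag{2.2}$$

Leng's theorem concerns a least squares approximation to $D$ in the second step. We keep $D$ itself, as in the penalized rank estimator of his Section 4. The weights come from the one-step method of Zou and Li (2008), applied to the penalty of Zhang (2010). An *oracle estimator* minimizes $D(y-X\boldsymbol\beta)$ over vectors supported on $\mathcal A$.

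Write $\mathbf x=(x_1,\dots,x_p)^T$ for a generic covariate vector. We assume the following, for positive constants $c_0$ and $C_0$.

**(A1)** For every $k$ and every index set $J\not\ni k$, the mean $E(x_k\mid\mathbf x_J)$ is affine in $\mathbf x_J$. The residual $\eta=x_k-E(x_k\mid\mathbf x_J)$ satisfies $E(\eta^2\mid\mathbf x_J)\ge c_0$ and $E(\eta^6\mid\mathbf x_J)\le C_0$ almost surely.

**(A2)** $\limsup p/n<1$. With probability tending to one, $D(X\mathbf b)\ge c_0n\|\mathbf b\|$ and $\|X\mathbf b\|\le C_0\sqrt n\|\mathbf b\|$ for all $\mathbf b\in\mathbb R^p$.

**(A3)** The density $f$ is absolutely continuous, $I_f=\int f'^2/f<\infty$, and $\{f>0\}$ is an interval.

The first part of A1 is a coordinatewise form of the linearity condition of Li (1991). Assumption A2 plays the role of the usual eigenvalue condition. Section 4.1 verifies both, for every ratio $p/n$ bounded away from one, for designs with i.i.d. entries and for a class of correlated elliptical designs.

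**Theorem 1.** *Under A1–A3 there is a constant $C_1$ such that, uniformly over $\mathcal K\subset\{1,\dots,p\}$ and $1\le L\le\log^2n$,*

$$P\Big(\max_{k\in\mathcal K}|\tilde\beta_k-\beta_k^0|>C_1\sqrt{L/n}\ \text{ for some minimizer in (2.1)}\Big)\le4|\mathcal K|e^{-L}+o(1).$$

Thus each coordinate is root-$n$ consistent, and $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^0\|_\infty=O_p(\sqrt{\log(2p)/n})$.

We next define the limiting variance. Set $\tau^2(0)=1/(12\omega^2)$. For $0<\kappa<1$, let $G\sim N(0,1)$ be independent of $\varepsilon\sim F$. For a square integrable $v=v(\varepsilon,G)$ put

$$\mathcal D(v)=\tfrac12E\{|\varepsilon-\varepsilon'+v-v'|-|\varepsilon-\varepsilon'|\},$$

where primes denote an independent copy. Consider the convex problem

$$\text{minimize }\ \mathcal D(rG-v)\ \text{ over } r\ge0\text{ and }v\text{ with }Ev^2\le\kappa r^2. \tag{2.3}$$

It is the rank analogue of the Hilbert space problem that Bellec and Koriyama (2023) use for M-estimators. We show in the Appendix that the minimum is attained and that the minimizing $r$ is positive and unique. Set $\tau^2(\kappa)=r^2/\kappa$.

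**Theorem 2.** *Under A1–A3 there is a constant $C_2$ with the following property. Suppose that*

$$\sqrt n\lambda\to\infty,\qquad\lambda\ge C_2\sqrt{\log p/n},\qquad\min_{k\in\mathcal A}|\beta_k^0|\ge3\lambda.$$

1. *Selection consistency: with probability tending to one, the minimizers in (2.2) are exactly the oracle estimators, and each has the same support and signs as $\boldsymbol\beta^0$.*
2. *Asymptotic normality: suppose also that $s/n\to\kappa$, and that either $\kappa=0$ or the covariates indexed by $\mathcal A$ are mutually independent. Let $\mathcal K\subset\mathcal A$ have fixed size $d$, and put $\Gamma_n=\{(\Sigma_{\mathcal{AA}}^{-1})_{\mathcal{KK}}\}^{-1}$. Then*

$$\sqrt n\,\Gamma_n^{1/2}(\hat{\boldsymbol\beta}_{\mathcal K}-\boldsymbol\beta^0_{\mathcal K})\to_dN(\mathbf 0,\tau^2(\kappa)I_d).$$

**Remark 1.** For fixed $p$ and $\mathcal K=\mathcal A$, this is the limit in Leng (2010). Part 1 is the strong oracle property in the sense of Fan, Xue and Zou (2014). When $\kappa>0$ and the active covariates are dependent, we obtain part 1 and root-$n$ consistency of each coordinate, but no limit law.

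## 3. Computation and Tuning

Both (2.1) and (2.2) are linear programs. Their duals involve the polytope

$$\mathcal P=\Big\{u\in\mathbb R^n:\ u_i=n^{-1}\sum_jq_{ij},\quad q_{ij}=-q_{ji},\quad|q_{ij}|\le1\Big\},$$

for which $D(e)=\max_{u\in\mathcal P}\langle u,e\rangle$. The constant $C_2$ depends on $f$. However, any $\lambda$ with $\lambda\sqrt{n/\log(2p)}\to\infty$ meets the two lower bounds of Theorem 2 for large $n$.

Standard errors can be obtained without solving (2.3) or estimating $f$. Let $\hat{\mathcal A}$ be the selected set, of size $\hat s$, and let $k\in\hat{\mathcal A}$. Let $D_k(t)$ be the minimum dispersion in the selected model subject to $\beta_k=t$, and put

$$\hat J_k=D_k(\hat\beta_k+n^{-1/2})+D_k(\hat\beta_k-n^{-1/2})-2D_k(\hat\beta_k).$$

Let $\hat u$ maximize $\langle u,y\rangle$ over $u\in\mathcal P$ with $X_{\hat{\mathcal A}}^Tu=0$. Let $\hat\Gamma_k$ be the residual sum of squares from regressing column $k$ on the other selected columns, divided by $n-\hat s$.

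**Proposition 1.** *Under the conditions of part 2 of Theorem 2, for $k\in\mathcal A$,*

$$\frac{n\hat J_k(\hat\beta_k-\beta_k^0)}{\|\hat u\|\,\hat\Gamma_k^{1/2}}\to_dN(0,1).$$

## 4. Examples

### 4.1. Designs satisfying the assumptions

**Proposition 2.** *Let $\limsup p/n<1$. Let $\xi$ be a random variable with values in a fixed compact subset of $(0,\infty)$, independent of $\mathbf z$. Then A1 and A2 hold in each of these cases.*

1. *$\mathbf x=\boldsymbol\mu+\xi\mathbf z$, where the entries of $\mathbf z$ are i.i.d. from a fixed nondegenerate law with mean zero and finite sixth moment.*
2. *$\mathbf x=\boldsymbol\mu+\xi S\mathbf z$, where $\mathbf z$ is standard normal and the $p\times p$ matrix $S$ has singular values bounded away from zero and infinity.*

With constant $\xi$, the first case includes unbalanced binary covariates, and all of Theorem 2 applies.

### 4.2. An orthogonal design on which rank regression fails

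Take $n=4m$ and $p=m+1$. The first covariate is zero for $2m$ units and one for the others, which are grouped into $m$ pairs. Each pair has its own covariate, equal to $\sqrt{n/2}$ and $-\sqrt{n/2}$ on its two members and zero elsewhere. Then $X^TX/n=\operatorname{diag}(1/4,1,\dots,1)$.

Since $D$ is convex and permutation invariant, for each $\beta_1$ it is minimized by equalizing the residuals within pairs. Hence $\tilde\beta_1-\beta_1^0$ is a median of the differences between pair-averaged errors and unpaired errors. It converges to the median of $(\varepsilon_1+\varepsilon_2)/2-\varepsilon_3$.

For exponential errors this variable is negative with probability $4/9$, so its median is positive. The same is true after adding a small independent normal error, which makes A3 hold. Eigenvalue conditions alone therefore cannot yield Theorem 1.

### 4.3. The variance in closed form

Let $f_r$ be the density of $\varepsilon+rG$ and put $\omega_r=\int f_r^2$.

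**Proposition 3.** *If $r>0$ satisfies $12\omega_r^2r^2=\kappa$ and $\kappa\sup f_r\le\omega_r$, then $\tau^2(\kappa)=1/(12\omega_r^2)$.*

This is the classical formula for a smoothed error density. For $N(0,\sigma^2)$ errors and $\kappa\le2^{-1/2}$, it gives $\tau^2(\kappa)=\sigma^2/(3/\pi-\kappa)$. The corresponding factor for oracle least squares is $\sigma^2/(1-\kappa)$. Table 1 compares them.

Table 1. Limiting values for normal errors and independent covariates.

| $\kappa$ | 0 | 0.1 | 0.3 | 0.5 | 0.7 |
|---|---|---|---|---|---|
| $\tau^2(\kappa)/\tau^2(0)$ | 1 | 1.117 | 1.458 | 2.099 | 3.746 |
| Least squares variance divided by rank variance | 0.955 | 0.950 | 0.936 | 0.910 | 0.850 |

## 5. Conclusion

Under A1–A3, penalized rank regression recovers the oracle estimator even when a fixed fraction of the degrees of freedom is spent on active covariates. Neither Gaussian covariates nor a smooth loss is needed. When those covariates are independent, the limit law does not depend on the shapes of their distributions. We have not treated $p>n$, data-driven choice of $\lambda$, or the limit law for dependent active covariates when $s/n$ has a positive limit.

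## Appendix. Proofs

Write $\ell=-f'/f$, and let $[x]_K$ denote truncation to $[-K,K]$, applied coordinatewise to vectors. By A3, $f$ is bounded and continuous. Constants $c,C$ do not depend on $n$, and $n$ is taken to be large. For the bounded differences, Bernstein and Efron–Stein inequalities, see Boucheron, Lugosi and Massart (2013).

### A.1. The profiled dispersion

For a subspace $W\perp\mathbf 1$, linear programming duality gives

$$M(e):=\min_{v\in W}D(e-v)=\max\{\langle u,e\rangle:u\in\mathcal P,\ u\perp W\}.$$

Let $u(e)$ be the maximizer of least norm. It is a subgradient of the convex function $M$, so $u_i(e)$ is nondecreasing in $e_i$. Also $u(e)\perp\mathbf 1$ and $|u_i(e)|\le1$, and $M$ is 1-Lipschitz for $\|\cdot\|_1$. If $(q_{ij})$ represents $u(e)$ and $v$ is any minimizer, then

$$q_{ij}(e_{ij}-v_{ij})=|e_{ij}-v_{ij}|\quad\text{for all }i,j. \tag{A.1}$$

For a set $I$ of at most $\delta n$ indices and any vector $v$, the Cauchy–Schwarz inequality gives

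$$\frac1{2n}\sum_{i\in I\text{ or }j\in I}|v_{ij}|\le\sqrt{\delta n}\,\|v\|. \tag{A.2}$$

Fix $\kappa_1\in(\limsup p/n,1)$ and put $c_1=c_0/C_0$, which is at most one. Call $W$ *spread* if $\dim W\le\kappa_1n$ and $D(v)\ge c_1\sqrt n\|v\|$ on $W$. On the event in A2, every set of columns of $X$ spans a spread subspace.

Put $\delta_0=c_1^2/16$, and choose $L_0$ with $P(|\varepsilon_1|>L_0-1)\le\delta_0/4$. Call $e$ *tame* if at most $\delta_0n$ of its entries exceed $L_0$ in absolute value. Define

$$E_n=\Big\{\sum_i\ell(\varepsilon_i)^2\le2I_fn,\quad\#\{i:|\varepsilon_i|>L_0-1\}\le\delta_0n/2\Big\}.$$

Then $P(E_n)\to1$. On $E_n$, every $e$ with $\|e-\varepsilon\|_1\le\delta_0n/2$ is tame.

**Lemma 1.** *Let $W$ be spread and $\rho=4L_0/c_1$. If $e$ is tame, every minimizer $v$ satisfies $\|v\|\le\rho\sqrt n$. If $e,e'$ are tame and differ in at most $\delta n$ entries, then*

$$|\{M(e)-D(e)\}-\{M(e')-D(e')\}|\le2\rho\sqrt\delta\,n.$$

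*Proof.* If $|e_i|,|e_j|\le L_0$, then $|e_{ij}-v_{ij}|-|e_{ij}|\ge|v_{ij}|-4L_0$. For every pair, this difference is at most $|v_{ij}|$ in absolute value. By (A.2),

$$D(e-v)-D(e)\ge D(v)-2\sqrt{\delta_0n}\|v\|-2L_0n\ge\tfrac12c_1\sqrt n\|v\|-2L_0n.$$

This proves the first claim. For the second, (A.2) shows that $D(e-v)-D(e)$ and $D(e'-v)-D(e')$ differ by at most $2\rho\sqrt\delta\,n$ when $\|v\|\le\rho\sqrt n$. ∎

**Lemma 2.** *There are $c_2,\gamma_0,c>0$ with the following property. Let $W$ be nonrandom and spread, let $\sigma_i^2\in[c_0,C_0^{1/3}]$ be nonrandom, and put $h_i=\sigma_i^2\ell(\varepsilon_i)$. On $E_n$, outside an event of probability at most $e^{-cn}$,*

$$\langle u(e),h\rangle\ge c_2n\quad\text{whenever }\|e-\varepsilon\|_1\le\gamma_0n.$$

*Proof.* All estimates are uniform in $W$ and $(\sigma_i)$.

*Step 1: no bounded fit makes most residuals nearly equal.* Put $\gamma=(1-\kappa_1)/4$ and let $0<a<1$. Suppose that $E_n$ holds and that, for some $v\in W$ with $\|v\|\le\rho\sqrt n$ and some real $\alpha$, at least $(1-\gamma)n$ indices satisfy $|\varepsilon_i-v_i-\alpha|\le a$. One of these indices has $|\varepsilon_i|\le L_0$ and $|v_i|\le2\rho$, so $|\alpha|\le C$.

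The possible vectors $v+\alpha\mathbf 1$ therefore have a nonrandom $a\sqrt n$-net of size at most $(C/a)^{\kappa_1n+1}$. For some point $z$ of the net, at least $(1-2\gamma)n$ indices satisfy $|\varepsilon_i-z_i|\le a(1+\gamma^{-1/2})$. As $f$ is bounded, this has probability at most

$$(C/a)^{\kappa_1n+1}\,2^n(Ca)^{(1-2\gamma)n}.$$

Since $1-2\gamma>\kappa_1$, we can fix $a$ so that the bound tends to zero. Now take $\alpha=\varepsilon_j-v_j$ for each $j$. With probability tending to one, every such $v$ has at least $\gamma n^2$ ordered pairs with $|\varepsilon_{ij}-v_{ij}|>a$.

*Step 2: the scores correlate with the truncated errors.* Let $\|e-\varepsilon\|_1\le\gamma_1n$, where $\gamma_1\le\delta_0/2$, and let $v$ be a minimizer for $e$. Since $u(e)\perp v$,

$$\langle u(e),[e]_K\rangle=\frac1{2n}\sum_{i,j}q_{ij}\big([e_i]_K-[e_j]_K-v_{ij}\big).$$

If neither entry is truncated, the summand is $|e_{ij}-v_{ij}|$ by (A.1). In every case $[e_i]_K-[e_j]_K$ lies between $0$ and $e_{ij}$, so the summand is at least $-|v_{ij}|$.

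With probability tending to one, at most $\delta n$ entries of any such $e$ are truncated, where $\delta=P(|\varepsilon_1|>K-1)+2\gamma_1$. Step 1, Lemma 1 and (A.2) give

$$\langle u(e),[\varepsilon]_K\rangle\ge n\{(\gamma-2\delta)a/2-2\gamma_1-\rho\sqrt\delta\}.$$

Fix $K$ large and $\gamma_1$ small, so that the right side is at least $c_3n$ with $c_3=\gamma a/4$.

*Step 3: a bound in expectation.* Put $\bar\varepsilon_i=[\varepsilon_i]_K-E[\varepsilon_i]_K$. For small $\theta>0$ we have $\|\theta h\|_1\le\gamma_1n$ on $E_n$. Step 2, boundedness and $u\perp\mathbf 1$ yield

$$E\langle u(\varepsilon-\theta h),\bar\varepsilon\rangle\ge c_3n/2. \tag{A.3}$$

Given the other errors, $u_i(\varepsilon-\theta h)=H(\varepsilon_i-\theta h_i)$ for a nondecreasing $H:\mathbb R\to[-1,1]$. Every such $H$ satisfies $E\{H(\varepsilon_i+x)-H(\varepsilon_i-x)\}\le4x\sup f$ for $x>0$. Hence $H(\varepsilon_i-\theta h_i)-H(\varepsilon_i)\to0$ in $L^2$ as $\theta\to0$, uniformly in $H$.

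Next, with $w(x)=E(\bar\varepsilon_i1\{\varepsilon_i>x\})$,

$$E\{H(\varepsilon_i)\ell(\varepsilon_i)\}=\int f\,dH\ge0,\qquad E\{H(\varepsilon_i)\bar\varepsilon_i\}=\int w\,dH.$$

We have $w\le2K\min(F,1-F)$. Because $\{f>0\}$ is an interval, $f$ is bounded below on $\{w>c_3/16\}$. Thus $w\le C_3f+c_3/16$ for some $C_3$, and

$$E\{H(\varepsilon_i)h_i\}\ge(c_0/C_3)\big[E\{H(\varepsilon_i)\bar\varepsilon_i\}-c_3/8\big].$$

Sum over $i$ and use (A.3). For a sufficiently small $\theta$, now fixed, we get $E\langle u(\varepsilon-\theta h),h\rangle\ge c_4n$ with $c_4=c_0c_3/(4C_3)$. By convexity,

$$\Delta(\varepsilon):=M(\varepsilon)-M(\varepsilon-\theta h)\quad\text{satisfies}\quad E\Delta(\varepsilon)\ge c_4\theta n.$$

*Step 4: concentration.* Since $|\Delta|\le\theta\|h\|_1$, we have $E\Delta^2\le Cn^2$. Therefore $\mathcal B=E_n\cap\{\Delta\ge c_4\theta n/2\}$, viewed as a subset of $\mathbb R^n$, has probability bounded away from zero.

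Apply the bounded differences inequality to the Hamming distance from $\mathcal B$. For fixed $\delta>0$, with probability at least $1-e^{-\delta^2n/2}$, the vector $\varepsilon$ differs from some $\varepsilon'\in\mathcal B$ in at most $\delta n$ entries.

Suppose that $E_n$ also holds, and let $h'$ correspond to $\varepsilon'$. Then $\varepsilon$, $\varepsilon'$, $\varepsilon-\theta h$ and $\varepsilon'-\theta h'$ are tame. Lemma 1 and (A.2) give

$$|\Delta(\varepsilon)-\Delta(\varepsilon')|\le4\rho\sqrt\delta\,n+\theta\sqrt{\delta n}(\|h\|+\|h'\|)\le C\sqrt\delta\,n.$$

For small $\delta$ this implies $\Delta(\varepsilon)\ge c_4\theta n/4$. Finally,

$$\theta\langle u(e),h\rangle\ge M(e)-M(e-\theta h)\ge\Delta(\varepsilon)-2\|e-\varepsilon\|_1.$$

Take $\gamma_0=c_4\theta/16$ and $c_2=c_4/8$. ∎

### A.2. Conditioning on a shifted response

**Lemma 3.** *Let $\eta$ be independent of $\varepsilon\sim F$, with mean zero, variance $\sigma^2$ and $E\eta^6\le C$. As $t\to0$, uniformly over such laws,*

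$$E\{t^{-1}E(\eta\mid\varepsilon+t\eta)-\sigma^2\ell(\varepsilon)\}^2\to0.$$

*Proof.* Put $Y=\varepsilon+t\eta$, $p_t(x)=Ef(x-t\eta)$ and $N_t(x)=t^{-1}E\{\eta f(x-t\eta)\}$. Then $t^{-1}E(\eta\mid Y)=N_t(Y)/p_t(Y)$. For an independent copy $\eta'$,

$$2tN_t(x)=E[(\eta-\eta')\{f(x-t\eta)-f(x-t\eta')\}].$$

Factor the braces as a difference of squares and apply the Cauchy–Schwarz inequality. With $\psi=(\sqrt f)'\in L^2$, this gives

$$\frac{N_t(x)^2}{p_t(x)}\le\chi_t(x):=E\Big[(\eta-\eta')^4\int_0^1\psi\{x-t\eta'-at(\eta-\eta')\}^2\,da\Big].$$

Consider any sequence of laws and values $t\to0$. Pass to a subsequence along which $\sigma^2$ and $\mu=E(\eta-\eta')^4$ converge. Continuity of translation in $L^1$ and the sixth moment bound give

$$p_t\to f,\qquad N_t\to-\sigma^2f',\qquad\chi_t\to\mu\psi^2\quad\text{in }L^1.$$

Along a further subsequence these hold almost everywhere. Since $\psi=0$ almost everywhere on $\{f=0\}$, the generalized dominated convergence theorem gives $N_t/\sqrt{p_t}\to\sigma^2\ell\sqrt f$ in $L^2$.

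For bounded Lipschitz $\ell_0$, the $L^2$ norm of $N_t(Y)/p_t(Y)-\sigma^2\ell_0(Y)$ therefore tends to $\sigma^2\|\ell-\ell_0\|_{L^2(F)}$. Also $\ell_0(Y)-\ell_0(\varepsilon)\to0$ in $L^2$. Let $\ell_0$ approach $\ell$. ∎

**Lemma 4.** *Let $(\eta_i,Y_i)$ be independent pairs with $E\eta_i^6\le C$, and let $u\in[-1,1]^n$ be a function of $(Y_1,\dots,Y_n)$. There is $C_4$ such that, uniformly for $1\le L\le\log^2n$,*

$$P\Big(\Big|\sum_iu_i\{\eta_i-E(\eta_i\mid Y_i)\}\Big|>C_4\sqrt{nL}\Big)\le2e^{-L}+o(1/n).$$

*Proof.* Let $T=\sqrt{n/L}$. By Markov's inequality, outside an event of probability $O(L^3/n^2)$, we have $\max_i|\eta_i|\le T$ and $\sum_iE(|\eta_i|1\{|\eta_i|>T\}\mid Y_i)\le T$. Rosenthal's inequality for third moments shows that $\sum_iE(\eta_i^2\mid Y_i)\le Cn$ outside an event of probability $O(n^{-3/2})$. Now apply Bernstein's inequality to the variables $u_i\eta_i1\{|\eta_i|\le T\}$, conditionally on $Y_1,\dots,Y_n$. ∎

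**Proof of Theorem 1.** Fix $k$, let $J$ contain all other indices, and let $W$ be spanned by the columns in $J$. Put $\eta_i=x_{ik}-E(x_{ik}\mid\mathbf x_{iJ})$. By A1, column $k$ differs from $\eta$ by an element of $W+\mathbb R\mathbf 1$. Hence $\tilde\beta_k-\beta_k^0$ minimizes the convex function $t\mapsto M(\varepsilon-t\eta)$.

Condition on the covariates in $J$, and suppose that $W$ is spread. The $\eta_i$ are then independent and centered, with variances $\sigma_i^2\in[c_0,C_0^{1/3}]$. Put

$$t=C_1\sqrt{L/n},\qquad Y=\varepsilon+t\eta,\qquad m_i=E(\eta_i\mid Y_i).$$

By Lemma 3, the independent variables $|m_i/t-h_i|$ have second moments tending to zero uniformly. Chebyshev's inequality therefore gives $\|m/t-h\|_1\le c_2n/2$ and $\|t\eta\|_1\le\gamma_0n$, outside an event of probability $o(1/n)$. By Lemmas 2 and 4, on $E_n$ and outside an event of probability $2e^{-L}+o(1/n)$,

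$$\langle u(Y),\eta\rangle\ge\langle u(Y),m\rangle-C_4\sqrt{nL}\ge c_2nt/2-C_4\sqrt{nL}>0,$$

provided $C_1>2C_4/c_2$.

The subgradient inequality then gives $M(\varepsilon+t'\eta)>M(\varepsilon+t\eta)$ for all $t'>t$. So every minimizer satisfies $\tilde\beta_k-\beta_k^0\ge-t$. Replacing $\eta$ by $-\eta$ gives the upper bound. Sum over $k\in\mathcal K$, counting the failures of $E_n$ and of A2 only once. ∎

**Proof of Theorem 2, part 1.** Take $C_5>\max(C_1,2C_4)$, $C_2=\sqrt2C_5$ and $L=\min(n\lambda^2/C_5^2,\log^2n)$. Then $L\to\infty$ and $L\ge2\log p$, so $pe^{-L}\to0$.

Apply Theorem 1 to the full model and to the model $\mathcal A$. With probability tending to one, $\tilde{\boldsymbol\beta}$ and all oracle estimators are within $\lambda$ of $\boldsymbol\beta^0$ in each coordinate. The oracle signs are then correct, $\lambda_k=0$ on $\mathcal A$, and $\lambda_k\ge1/2$ off $\mathcal A$.

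Let $W$ be spanned by the active columns and put $u=u(\varepsilon)$. For $k\notin\mathcal A$, A1 gives $\langle X_k,u\rangle=\sum_iu_i\{x_{ik}-E(x_{ik}\mid\mathbf x_{i\mathcal A})\}$. Apply Lemma 4 with $Y_i=\varepsilon_i$, conditionally on the active covariates. It shows that $\max_{k\notin\mathcal A}|\langle X_k,u\rangle|<n\lambda/2$ with probability tending to one. For every $\boldsymbol\beta$,

$$D(y-X\boldsymbol\beta)\ge M(\varepsilon)-\sum_{k\notin\mathcal A}\beta_k\langle X_k,u\rangle.$$

Thus the criterion in (2.2) is at least $M(\varepsilon)$, with equality exactly at the oracle estimators. ∎

### A.3. Limits of the rank scores

For a random variable $U$, write $\|U\|_*=(EU^2)^{1/2}$. The functional $\mathcal D$ is convex and Lipschitz on $L^2$. By the chain rule for subdifferentials, its subgradients at $v$ are the variables

$$U=E(q\mid\varepsilon,G). \tag{A.4}$$

Here $q$ is an antisymmetric function of $(\varepsilon,G)$ and $(\varepsilon',G')$ such that $|q|\le1$ and $q\cdot(R-R')=|R-R'|$, where $R=\varepsilon+v$.

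**Lemma 5.** *Problem (2.3) has a minimizer. Any minimizer $(r,v)$ has $r>0$, and $R=\varepsilon+rG-v$ is nonconstant. There are $b>0$ and a nonzero subgradient $U$ at $rG-v$ such that*

$$v=bU,\qquad b\|U\|_*=\sqrt\kappa\,r,\qquad E(UG)=\sqrt\kappa\,\|U\|_*. \tag{A.5}$$

*Conversely, these conditions imply optimality. With $V=EU^2$ and $B=E\{U\ell(\varepsilon)\}$, we have $B>0$ and $V/B^2=r^2/\kappa$.*

*Proof.* Choose $K$ with $E(G[G]_K)>\sqrt\kappa$. For feasible $(r,v)$, the variable $z=rG-v$ satisfies $E(z[G]_K)\ge cr$. Hence $E|z-z'|\ge cr/K$, while $\|z\|_*\le2r$. As in Lemma 1, for every $L>0$,

$$\mathcal D(z)\ge\tfrac12E|z-z'|-2P(|\varepsilon|>L)^{1/2}\|z\|_*-2L.$$

For large $L$ this shows that the objective is coercive on the closed convex feasible cone. Weak lower semicontinuity gives a minimizer.

Optimality over this cone is equivalent to the existence of a subgradient $U$ with

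$$E(UG)\ge\sqrt\kappa\|U\|_*,\qquad E\{U(rG-v)\}=0.$$

If $r=0$, then $v=0$ and $U=2F(\varepsilon)-1$, which violates the inequality. So $r>0$. The variable $R$ is nonconstant because $\operatorname{Var}(\varepsilon+rG)\ge r^2>Ev^2$. For large $K$, (A.4) gives $E(U[R]_K)=\frac12E|[R]_K-[R']_K|>0$, so $U\ne0$. Equality must hold throughout

$$r\sqrt\kappa\|U\|_*\le rE(UG)=E(Uv)\le r\sqrt\kappa\|U\|_*,$$

which yields (A.5). Conversely, (A.5) implies both optimality conditions.

Finally, (A.4) implies $(U-U')(R-R')\ge0$ almost surely. With $Z=\varepsilon+rG=R+bU$, this gives $b|U-U'|\le|Z-Z'|$. So $U$ is a bounded Lipschitz function of $Z$. Integrating by parts in $G$ and in $\varepsilon$ gives $E(UG)=rB$. Thus $B=\sqrt{\kappa V}/r$. ∎

**Lemma 6.** *Assume A1–A3, and let $W$ be spanned by the columns in a nonrandom set $J$ with $|J|/n\to\kappa$. Let $e$ be any random vector with $\|e-\varepsilon\|_1=o_p(n)$, and let $u$ be any maximizer in the dual problem for $M(e)$.*

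*(a) If $\kappa=0$, then $\sum_i\{u_i-2F(\varepsilon_i)+1\}^2=o_p(n)$.*

*(b) If $\kappa>0$ and the covariates in $J$ are independent, then, in probability,*

$$\|u\|^2/n\to V,\qquad\langle u,\ell(\varepsilon)\rangle/n\to B,\qquad\|u-u(\varepsilon)\|^2/n\to0.$$

*Proof of (a).* Condition on a spread $W$ and fix $\delta>0$. The function $\psi(a)=E(|\varepsilon_{12}-a|-|\varepsilon_{12}|)$ is even, convex, and positive for $a\ne0$. For $v\in W$ with $\|v\|=\delta\sqrt n$, Jensen's inequality gives

$$E\{D(\varepsilon-v)-D(\varepsilon)\}\ge n\psi(2c_1\delta)/2.$$

The variable in braces has bounded differences whose squares sum to at most $8\|v\|^2$, and it is $\sqrt n$-Lipschitz in $v$. A union bound over a net of size $e^{O(|J|)}$ shows that it exceeds $c_\delta n$ on the whole sphere with probability tending to one, for some $c_\delta>0$. The same then holds for $e$, with a smaller constant.

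By convexity, the minimizers for $e$ satisfy $\|v\|=o_p(\sqrt n)$. As $F$ is continuous, (A.1) forces $q_{ij}=\operatorname{sgn}\varepsilon_{ij}$ for all but $o_p(n^2)$ pairs. The Glivenko–Cantelli theorem completes the proof.

*Proof of (b).* Fix a minimizer as in Lemma 5, and let $\Psi$ be the minimum in (2.3). For $\gamma>0$, let $S_\gamma$ be the set of $u\in\mathcal P$ with

$$|\|u\|^2/n-V|\ge\gamma\quad\text{or}\quad|\langle u,\ell(\varepsilon)\rangle/n-B|\ge\gamma.$$

For a compact $S\subset\mathcal P$, an $n\times|J|$ matrix $Z$ and $\Lambda>0$, define

$$L_S(Z)=\max_{u\in S}\{\langle u,\varepsilon\rangle-D(\varepsilon)-\Lambda\|Z^Tu\|^2/n\}.$$

Upper bounds below are vacuous when $S_\gamma$ is empty.

*Step 1: Gaussian matrices.* We use Gordon's inequality in the form of Thrampoulidis, Oymak and Hassibi (2015). Let $\mathbf G,g,g'$ have independent standard normal entries. For compact sets $S_1,S_2$, continuous $\psi$ and real $t$,

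$$P\Big(\min_{a\in S_1}\max_{z\in S_2}\{a^T\mathbf Gz+\psi(a,z)\}<t\Big)\le2P\Big(\min_{a\in S_1}\max_{z\in S_2}\{\|z\|g^Ta+\|a\|g'^Tz+\psi(a,z)\}\le t\Big).$$

We apply it, for $\mathbf G$ or its transpose, conditionally on $\varepsilon$. Below, $g\in\mathbb R^n$ and $g'\in\mathbb R^{|J|}$.

Let $\mathbf U,\mathbf R\in\mathbb R^n$ list the values of $U,R$ at $(\varepsilon_i,g_i)$. Evaluating the kernel in (A.4) at pairs of these points gives $u^*\in\mathcal P$ with $\|u^*-\mathbf U\|^2=O_p(1)$ and $\langle u^*,\mathbf R\rangle=D(\mathbf R)$. The law of large numbers and (A.5) give

$$D(\mathbf R)-D(\varepsilon)=n\Psi+o_p(n),\qquad\langle u^*,\varepsilon\rangle=D(\mathbf R)+o_p(n),\qquad\langle u^*,g\rangle=\|u^*\|\|g'\|+o_p(n).$$

With probability tending to one, $\|\mathbf G\|\le3\sqrt n$. The minimax theorem then gives

$$L_{\mathcal P}(\mathbf G)\ge\min_{\|w\|\le3\Lambda}\max_{u\in\mathcal P}\langle u,\varepsilon-\mathbf Gw\rangle-D(\varepsilon).$$

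Apply Gordon's inequality and insert $u=u^*$ in the auxiliary problem. This yields

$$L_{\mathcal P}(\mathbf G)\ge n\Psi-o_p(n). \tag{A.6}$$

For an upper bound on $L_{S_\gamma}$, use

$$-\Lambda\|\mathbf G^Tu\|^2/n\le\frac{r^2n}{4\Lambda}-\max_{\|w\|\le r}u^T\mathbf Gw.$$

Apply Gordon's inequality with $u$ as the outer variable, insert $w=rg'/\|g'\|$, and replace $g$ by $-g$. It then suffices to bound, over $u\in S_\gamma$,

$$\langle u,\varepsilon+rg\rangle-r\|u\|\|g'\|=D(\mathbf R)-d_1(u)-b\,d_2(u)+o_p(n).$$

The remainder is uniform on $\mathcal P$, and

$$d_1(u)=D(\mathbf R)-\langle u,\mathbf R\rangle\ge0,\qquad d_2(u)=\|u\|\|\mathbf U\|-\langle u,\mathbf U\rangle\ge0.$$

Suppose that both deficits are at most $\delta n$, and put $a=\|u\|/\|\mathbf U\|$. Then $\|u-a\mathbf U\|^2=2a\,d_2(u)\le C\delta n$. Fix $K$ such that $[R]_K$ is nonconstant. Since $D(\mathbf R)=D([\mathbf R]_K)+D(\mathbf R-[\mathbf R]_K)$,

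$$0\le D([\mathbf R]_K)-\langle u,[\mathbf R]_K\rangle\le\delta n.$$

Both $D([\mathbf R]_K)/n$ and $\langle\mathbf U,[\mathbf R]_K\rangle/n$ tend to the same positive limit. Hence $|a-1|\le C\sqrt\delta+o_p(1)$, and $\|u-\mathbf U\|/\sqrt n\le C\sqrt\delta+o_p(1)$. For small $\delta$ this excludes $u\in S_\gamma$. So there is $\gamma'>0$, not depending on $\Lambda$, such that

$$L_{S_\gamma}(\mathbf G)\le n\{\Psi-\gamma'+r^2/(4\Lambda)\}+o_p(n). \tag{A.7}$$

*Step 2: independent entries.* Let $Z$ hold the covariates in $J$, standardized by their population means and variances. We transfer (A.6) and (A.7) to $Z$ by Lindeberg replacement of a smoothed maximum, as in Chatterjee (2005). Working in the dual is useful because every $u\in\mathcal P$ has bounded entries.

Condition on $\varepsilon$. Divide $[-1,1]^n$ into $N^n$ closed cubes. From each cube meeting $S$, keep a point of $S$ in it that maximizes $\langle u,\varepsilon\rangle$. Let $Q(u)$ be the objective in $L_S$, and sum over the kept points to define

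$$\mathcal L(Z)=\mu^{-1}\log\sum_ue^{\mu Q(u)}.$$

With probability tending to one, $\|Z^Tz\|\le C\sqrt n\|z\|$ for all $z\perp\mathbf 1$, and likewise for $\mathbf G$. In that case

$$|\mathcal L-L_S|/n\le C\Lambda/N+(\log N)/\mu.$$

This is arbitrarily small for suitable fixed $N$ and $\mu$.

Let $\langle\cdot\rangle_Q$ denote the average with weights proportional to $e^{\mu Q(u)}$, and put $t_k(u)=\langle Z_k,u\rangle/\sqrt n$. Derivatives with respect to the entry $Z_{ik}$ satisfy

$$|\partial Q|\le2\Lambda|t_k|/\sqrt n,\qquad|\partial^2Q|\le2\Lambda/n,\qquad\partial^3Q=0.$$

For any bounded $\chi$ with three bounded derivatives, it follows that

$$|\partial^3\chi(\mathcal L/n)|\le Cn^{-5/2}\langle1+|t_k|^3\rangle_Q.$$

Let $Q_k=Q+\Lambda t_k^2$, which does not involve column $k$. As functions of $|t|$, $|t|^3$ increases and $e^{-\mu\Lambda t^2}$ decreases. Chebyshev's association inequality therefore gives $\langle|t_k|^3\rangle_Q\le\langle|t_k|^3\rangle_{Q_k}$ for every matrix.

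Replace the entries of $Z$ by those of $\mathbf G$ one at a time, expanding to second order about zero. The first two moments match. If the current entry lies between $0$ and its random value $z$, then $|t_k|\le|t_k^0|+|z|$, where $t_k^0$ omits that entry. For each fixed $u$ we have $E|t_k^0(u)|^3\le C$, and $t_k^0$, $z$ and $Q_k$ are independent. Each replacement thus costs at most $Cn^{-5/2}E(|z|^3+z^6)$, and the total cost is $O(n^{-1/2})$.

Taking $\chi$ to be a smoothed step function proves (A.6) and (A.7) with $Z$ in place of $\mathbf G$.

*Step 3: conclusion.* By Lemma 1 and A2, with probability tending to one, $M(\varepsilon)=D(\varepsilon-Zw)$ for some $\|w\|\le C$. So $M(\varepsilon)\ge\langle u,\varepsilon\rangle-C\|Z^Tu\|$ for all $u\in\mathcal P$, and

$$M(\varepsilon)-D(\varepsilon)\ge L_{\mathcal P}(Z)-C^2n/(4\Lambda).$$

Choose $\Lambda$ large and use (A.6) and (A.7). With probability tending to one, no $u\in\mathcal P\cap W^\perp$ with $\langle u,\varepsilon\rangle\ge M(\varepsilon)-\gamma'n/2$ lies in $S_\gamma$.

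A maximizer $u$ for $e$ satisfies $\langle u,\varepsilon\rangle\ge M(\varepsilon)-2\|e-\varepsilon\|_1$, which gives the first two limits. The same bound holds for $u(\varepsilon)$ and for the midpoint of $u$ and $u(\varepsilon)$. All three vectors thus have squared norm $nV+o_p(n)$, and the parallelogram law gives the third limit. ∎

Part (b) holds for every minimizer of (2.3). Applied to a standard normal design, which Proposition 2 permits, it shows that $r^2=\kappa V/B^2$ is unique. For $\kappa=0$, put $V=1/3$ and $B=E[\{2F(\varepsilon_1)-1\}\ell(\varepsilon_1)]=2\omega$. In both cases $V/B^2=\tau^2(\kappa)$.

### A.4. Asymptotic normality

**Proof of Theorem 2, part 2.** By part 1, it suffices to treat the oracle estimators. Let $J=\mathcal A\setminus\mathcal K$, let $W$ be spanned by the columns in $J$, and put $\boldsymbol\eta_i=\mathbf x_{i\mathcal K}-E(\mathbf x_{i\mathcal K}\mid\mathbf x_{iJ})$. By A1, $\boldsymbol\eta_i$ has covariance $\Gamma_n$, and the diagonals of $\Gamma_n$ and $\Gamma_n^{-1}$ are bounded. Passing to subsequences, we may assume that $\Gamma_n\to\Gamma$, a positive definite matrix.

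Fix $\mathbf a\in\mathbb R^d$, and put $\xi_i=-\mathbf a^T\boldsymbol\eta_i$, $\sigma_i^2=E(\xi_i^2\mid\mathbf x_{iJ})$ and $\nu=\mathbf a^T\Gamma\mathbf a$. The vector $\sqrt n(\hat{\boldsymbol\beta}_{\mathcal K}-\boldsymbol\beta^0_{\mathcal K})$ minimizes the convex function

$$\phi(\mathbf a)=M(\varepsilon+\xi/\sqrt n)-M(\varepsilon)=\int_0^1S(t)\,dt,$$

where $S(t)=n^{-1/2}\langle u(Y_t),\xi\rangle$ and $Y_t=\varepsilon+t\xi/\sqrt n$.

For each $t$, Lemma 6 gives, in probability,

$$\frac{\|u(Y_t)-u(\varepsilon)\|^2}n\to0,\qquad\frac1n\sum_i\sigma_i^2u_i(\varepsilon)^2\to V\nu,\qquad\frac1n\sum_i\sigma_i^2u_i(Y_t)\ell(\varepsilon_i)\to B\nu. \tag{A.8}$$

For $\kappa=0$ this also uses the law of large numbers. For $\kappa>0$, independence makes $\sigma_i^2$ constant in $i$.

Let $\mathcal F_t$ be generated by $Y_t$ and the covariates in $J$, and put $m_i=E(\xi_i\mid\mathcal F_t)$. By Lemma 3, $\sqrt n\,m_i-t\sigma_i^2\ell(\varepsilon_i)\to0$ in $L^2$, uniformly in $i$. The last average in (A.8) is dominated by $Cn^{-1}\sum_i|\ell(\varepsilon_i)|$, so it converges in $L^2$. Therefore $E\{S(t)\mid\mathcal F_t\}\to tB\nu$ in $L^2$.

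The $\xi_i$ are independent given $\mathcal F_t$, so

$$E\operatorname{Var}\{S(t)\mid\mathcal F_t\}=\frac1n\sum_iE\{u_i(Y_t)^2(\xi_i-m_i)^2\}=\frac1n\sum_iE\{u_i(\varepsilon)^2\xi_i^2\}+o(1)\to V\nu.$$

Here we used $Em_i^2=O(1/n)$, (A.8), and the bounded fourth moments of $\xi_i$. Thus $ES(t)\to tB\nu$ and $\operatorname{Var}S(t)\to V\nu$, and both are bounded uniformly in $t\in[0,1]$. Integration and Minkowski's inequality give

$$E\phi(\mathbf a)\to B\nu/2,\qquad\limsup\operatorname{Var}\phi(\mathbf a)\le V\nu.$$

Put $\Delta=\phi(\mathbf a)-S(0)$. Given $\mathcal F_0$, this is a convex function of $\xi$ with subgradient $\{u(Y_1)-u(\varepsilon)\}/\sqrt n$. Let $\xi_i'$ be conditionally independent copies. The one-sided Efron–Stein inequality and (A.8) give

$$E\operatorname{Var}(\Delta\mid\mathcal F_0)\le\frac1n\sum_iE\big[\{u_i(Y_1)-u_i(\varepsilon)\}^2(\xi_i-\xi_i')^2\big]\to0.$$

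Since $E\{S(0)\mid\mathcal F_0\}=0$, it follows that $\operatorname{Cov}\{S(0),\Delta\}\to0$. Consequently,

$$\operatorname{Var}\Delta=\operatorname{Var}\phi(\mathbf a)-\operatorname{Var}S(0)+o(1)\to0.$$

We have shown that

$$\phi(\mathbf a)=-\mathbf a^T\boldsymbol\zeta_n+\tfrac12B\,\mathbf a^T\Gamma\mathbf a+o_p(1),\qquad\boldsymbol\zeta_n=n^{-1/2}\sum_iu_i(\varepsilon)\boldsymbol\eta_i. \tag{A.9}$$

Lyapunov's theorem given $\mathcal F_0$, together with (A.8), shows that $\boldsymbol\zeta_n\to_dN(\mathbf 0,V\Gamma)$. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard (1991)), so (A.9) holds locally uniformly. By convexity, every minimizer of $\phi$ equals $(B\Gamma)^{-1}\boldsymbol\zeta_n+o_p(1)$. Its limit law is $N(\mathbf 0,\tau^2(\kappa)\Gamma^{-1})$. ∎

### A.5. Proofs of the propositions

**Proof of Proposition 1.** Work on $\{\hat{\mathcal A}=\mathcal A\}$, take $\mathcal K=\{k\}$, and pass to a subsequence as above. The locally uniform expansion (A.9) gives $\hat J_k\to B\Gamma$. Lemma 6 with $J=\mathcal A$ gives $\|\hat u\|^2/n\to V$.

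The residual sum of squares is $\eta^T\Pi\eta$, where $\Pi$ projects off the intercept and the other active columns. Given those columns, it has variance $O(n)$ and mean $\sum_i\Pi_{ii}\sigma_i^2$. This mean equals $(n-s)\Gamma_n$ for independent covariates, and $n\Gamma_n+o_p(n)$ when $s=o(n)$. So $\hat\Gamma_k\to\Gamma$, and Slutsky's theorem applies. ∎

**Proof of Proposition 2.** In the first case, the residual in A1 is $\xi z_k$. In the second, it is $\xi$ times a normal regression residual that is independent of $(\xi,\mathbf x_J)$. This gives A1.

For A2 it suffices to treat $\mathbf x=\xi\mathbf z$. An $n\times n$ matrix of i.i.d. centered entries with finite fourth moment has operator norm at most $C\sqrt n$ with probability tending to one (Yin, Bai and Krishnaiah (1988)). This gives the upper bound.

For the lower bound we use the following result of Tikhomirov (2016). Let $Z$ be $N\times p$ with i.i.d. entries from a fixed nondegenerate law, and let $N/p\ge\rho_0>1$. There are $a_1,a_2>0$, depending only on the law and $\rho_0$, such that for large $N$ and every nonrandom matrix $Z_0$, the smallest singular value of $Z+Z_0$ exceeds $a_1\sqrt N$ with probability at least $1-e^{-a_2N}$.

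Take $N=\lceil(1-\delta)n\rceil$ with $\delta$ small. For each $j$, condition on $\mathbf z_j$ and all the $\xi_i$, and apply the result to any $N$ of the rows $\mathbf z_i-(\xi_j/\xi_i)\mathbf z_j$, $i\ne j$. For small $\delta$, a union bound covers all $j$ and all choices of rows.

For a unit vector $\mathbf b$, now choose the $N$ rows with the smallest values of $|(\mathbf x_i-\mathbf x_j)^T\mathbf b|$. The largest of these is at least a positive constant $c$. So for every $j$, at least $\delta n/2$ indices $i$ satisfy $|(\mathbf x_i-\mathbf x_j)^T\mathbf b|\ge c$. Hence $D(X\mathbf b)\ge c\delta n/4$. ∎

**Proof of Proposition 3.** Let $Z=\varepsilon+rG$ have distribution function $F_r$. Put $U=2F_r(Z)-1$ and $b=\kappa/(2\omega_r)$. Since $2b\sup f_r\le1$, the variable $R=Z-bU$ is a nondecreasing function of $Z$. So (A.4) holds with $q=\operatorname{sgn}(Z-Z')$. Moreover,

$$b^2EU^2=\frac{\kappa^2}{12\omega_r^2}=\kappa r^2,\qquad E(UG)=2r\omega_r=\sqrt{\kappa/3}.$$

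Thus (A.5) holds, and $\tau^2(\kappa)=r^2/\kappa=1/(12\omega_r^2)$. ∎

## References

Bellec, P. C. and Koriyama, T. (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.

Bellec, P. C., Shen, Y. and Zhang, C.-H. (2022). Asymptotic normality of robust M-estimators with convex penalty. *Electron. J. Statist.* **16**, 5591-5622.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. Roy. Statist. Soc. Ser. B* **80**, 551-577.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* **166**, 935-969.

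El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* **170**, 95-175.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110**, 14557-14562.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* **42**, 819-849.

Gutenbrunner, C. and Jurečková, J. (1992). Regression rank scores and regression quantiles. *Ann. Statist.* **20**, 305-330.

Han, Q. and Shen, Y. (2023). Universality of regularized regression estimators in high dimensions. *Ann. Statist.* **51**, 1799-1823.

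Hodges, J. L. and Lehmann, E. L. (1963). Estimates of location based on rank tests. *Ann. Math. Statist.* **34**, 598-611.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.* **43**, 1449-1458.

Johnson, B. and Peng, L. (2008). Rank-based variable selection. *J. Nonparametr. Stat.* **20**, 241-252.

Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* **172**, 983-1079.

Leng, C. (2010). Variable selection and coefficient estimation via regularized rank regression. *Statist. Sinica* **20**, 167-181.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**, 316-327.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inform. Theory* **66**, 2517-2532.

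Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7**, 186-199.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory* **64**, 5592-5628.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proc. 28th Conference on Learning Theory*, 1683-1709.

Tikhomirov, K. (2016). The smallest singular value of random rectangular matrices with no moment assumptions on entries. *Israel J. Math.* **212**, 289-314.

Tu, J., Wu, S., Zhang, Y. and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

Wang, L. and Li, R. (2009). Weighted Wilcoxon-type smoothly clipped absolute deviation method. *Biometrics* **65**, 564-571.

Wang, L., Peng, B., Bradic, J., Li, R. and Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. *J. Amer. Statist. Assoc.* **115**, 1700-1714.

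Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* **78**, 509-521.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894-942.

Zhou, L., Wang, B. and Zou, H. (2024). Sparse convoluted rank regression in high dimensions. *J. Amer. Statist. Assoc.* **119**, 1500-1512.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* **36**, 1509-1533.
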